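# A piecewise linear P-function which has no almost linear extension with a P-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

A complementarity problem with a continuous piecewise affine mapping becomes linear when auxiliary variables are added. We ask whether this can be done with a P-matrix if the mapping is a uniform P-function. It can if the Jacobians lie in an interval matrix consisting of P-matrices, but in general it cannot. For every $n\ge16$ we construct a uniform P-function with five linear pieces which does not arise, by elimination of any number of auxiliary variables, from an almost linear mapping $Mz+\Phi(z)$ with a P-matrix $M$ and a continuous increasing diagonal mapping $\Phi$. In a fixed, sufficiently large dimension the example can have arbitrarily small positive handicap. Approximating it within $\varepsilon$ on the unit ball forces a condition number of $M$ to grow at least like a power of $\log(1/\varepsilon)$. Whether approximations with unbounded condition numbers always exist is left open.

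Mathematics Subject Classification (2020): 90C33, 65G30, 15B48

Keywords: Almost linear complementarity problem, P-matrix, uniform P-function, piecewise linear mapping, slope matrix, handicap.

## 1 Introduction

For a mapping $l:\mathbb R^n\to\mathbb R^n$ and a vector $q\in\mathbb R^n$, the nonlinear complementarity problem asks for $x$ with

$$x\ge0,\qquad l(x)+q\ge0,\qquad x^T(l(x)+q)=0. \tag{1}$$

It has exactly one solution for every $q$ if $l$ is a continuous uniform P-function. See [15] and [16]. Uniform P-functions are the usual nonlinear counterpart of P-matrices.

An important special case is the almost linear mapping

$$L(z)=Mz+\Phi(z), \tag{2}$$

where $\Phi(z)=(\varphi_k(z_k))$ with continuous increasing functions $\varphi_k:\mathbb R\to\mathbb R$. If $M$ is a P-matrix, then $L$ is a uniform P-function for every such $\Phi$. Unique solvability is then verified by looking at one matrix. Alefeld and Wang [1] gave convergent enclosures of the solution when $M$ is an H-matrix with positive diagonal. Constant $\Phi$ gives the linear complementarity problem.

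Many other mappings take the form (2) after variables are added. Write $z=(x,y)\in\mathbb R^n\times\mathbb R^N$ and $L=(L^{(1)},L^{(2)})$. We call $L$ an *extension* of a uniform P-function $l$ if, for every $q$, the complementarity problem for $L+(q,0)$ is solvable and the part $x$ of each solution solves (1). Every continuous piecewise affine $l$ of this kind has an affine extension, but the matrix need not be a P-matrix. The question is whether some extension, with any $N$ and any $\Phi$, has a P-matrix. If so, piecewise affine problems with a uniform P-function would be projections of problems with a P-matrix, and would inherit their error bounds and verification methods.

We show that the answer is negative. Let $M$ be a P-matrix. For fixed $x$ the problem

$$y\ge0,\qquad L^{(2)}(x,y)\ge0,\qquad y^TL^{(2)}(x,y)=0$$

has a unique solution $y(x)$. We call

$$\hat l(x)=L^{(1)}(x,y(x)) \tag{3}$$

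the *reduced mapping* of $L$. It is a nonlinear Schur complement. Using the spectral norm, put

$$\chi(M)=\max_{D}\|(I-D+DM)^{-1}\|,\qquad K(M)=(1+\|M\|)\,\chi(M), \tag{4}$$

where $D$ runs through the diagonal matrices with $0\le D\le I$. The number $\chi(M)$ is the constant in the error bound of Chen and Xiang [5].

**Theorem 1** *For every $n\ge16$ there are a continuous, positively homogeneous uniform P-function $l:\mathbb R^n\to\mathbb R^n$ with five linear pieces and a constant $C$ with the following property. For every $N\ge0$, every mapping (2) on $\mathbb R^{n+N}$ with a P-matrix $M$, and every $r>0$,*

$$\max_{\|x\|\le r}\|l(x)-\hat l(x)\|\ \ge\ r\exp\bigl(-K(M)^C\bigr). \tag{5}$$

*Moreover, there is a fixed dimension in which, for every $\kappa>0$, such an $l$ exists with handicap at most $\kappa$. The constant $C$ depends on $l$.*

It follows that $x\mapsto l(x-e)$, where $e=(1,\ldots,1)^T$, has no extension (2) with a P-matrix. Indeed, for $x>0$ take $q=-l(x-e)$. Then $x$ is the solution of the problem, so an extension would satisfy $\hat l(x)=l(x-e)$. Shifting $x$ by $e$ changes only $\Phi$, and we obtain a contradiction to (5) for $r<1$.

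Handicap zero means monotonicity, so the examples are arbitrarily close to monotone in this sense. The bound (5) does not involve $N$. Hence no number of auxiliary variables gives arbitrarily good approximations while $K(M)$ stays bounded.

The proof has two parts. Suppose that $l$ is positively homogeneous and acts linearly along a subspace $T$. We first show that a representation (3) yields, for two given points, a slope matrix of $l$ which is a P-matrix and agrees with $l$ on $T$. We then construct a uniform P-function for which every such slope matrix has eight principal minors with a vanishing positive combination.

Three limitations should be stated. We do not decide whether every uniform P-function is a locally uniform limit of mappings (3) when $K(M)$ may tend to infinity. We do not know the smallest dimension of a counterexample. Finally, theorem 1 concerns extensions which keep $x$ and $q$ in their roles, and it does not exclude arbitrary computational reductions.

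The equivalence of piecewise linear systems and linear complementarity problems goes back to Eaves and Lemke [7] and van Bokhoven [3]. For a given representation, the relation between bijectivity and the P-matrix property is discussed in [10]. Formulations with P-matrices have been found for simple stochastic games [9], for generalized linear complementarity problems [4], and recently for ARRIVAL [11]. Our positive result, theorem 2, uses the same kind of argument as [9]. I know of no earlier obstruction which applies to all representations of a uniform P-function. The proof uses quantitative differentiation [2], [12]. The graded scaling in lemma 3 is related to that of Fisher and Fuller [8]. For slopes in interval analysis see [14].

## 2 Preliminaries and Notation

Vector norms are Euclidean, and inequalities between vectors are componentwise. Increasing means nondecreasing. If two arguments are given, $\Delta$ denotes the difference of a quantity between them. The pair $(\Delta x,\Delta l)$ is called an *increment* of $l$.

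A P-matrix is a real square matrix whose principal minors are all positive. See [6]. The determinant of $I-D+DM$ is affine in each diagonal entry of $D$. At the vertices of the cube $0\le D\le I$ its values are the principal minors of $M$, with the value $1$ at $D=0$. Therefore

$$M\text{ is a P-matrix}\iff I-D+DM\text{ is nonsingular for all diagonal }0\le D\le I. \tag{6}$$

In particular, (4) is well defined. The choices $D=0$ and $D=I$ show that $K(M)\ge2$. Adding a nonnegative diagonal matrix to a P-matrix gives a P-matrix.

A mapping $l$ is a *uniform P-function* if there is $\gamma>0$ such that all increments satisfy

$$\max_i\Delta x_i\Delta l_i\ge\gamma\|\Delta x\|^2 .$$

As for matrices [13], we say that $l$ has *handicap at most* $\kappa$ if all increments satisfy

$$\Delta x^T\Delta l+4\kappa\sum_i\max\{0,\Delta x_i\Delta l_i\}\ge0. \tag{7}$$

Piecewise affine mappings are continuous and have finitely many polyhedral pieces. If the pieces are cones and the mapping is linear on each, then its increments form a finite union of polyhedral cones. They therefore form a closed cone.

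We need the following special case of the main theorem of [12]. It is important that the constant does not depend on the dimension of the target space.

**Lemma 1** *Let $T$ be a finite-dimensional Euclidean space. There is a constant $c$, depending only on $\dim T$, with the following property. Let $W$ map the unit ball of $T$ into a Euclidean space, with Lipschitz constant $\Lambda$, and let $0<\delta\le1/2$. Then there are a ball of radius $\rho\ge\exp(-\delta^{-c})$ inside the unit ball and an affine mapping $\bar W$ such that $\|W-\bar W\|\le\Lambda\delta\rho$ on that ball.* □

## 3 Results

We begin with the case in which an interval enclosure of the Jacobian verifies the P-property.

**Theorem 2** *Let every matrix in the interval matrix $[A]$ be a P-matrix. If $l:\mathbb R^n\to\mathbb R^n$ is piecewise affine and all its Jacobians lie in $[A]$, then $l$ is the reduced mapping of an affine mapping with a P-matrix.*

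**Proof** Each component $l_i$ is a maximum of minima of its affine pieces [17]. Write it as a formula with binary operations, and replace these by

$$\max\{\alpha,\beta\}=\alpha+y_k,\qquad y_k=\max\{0,\beta-\alpha\},$$
$$\min\{\alpha,\beta\}=\alpha-y_k,\qquad y_k=\max\{0,\alpha-\beta\}.$$

An equation $y_k=\max\{0,h_k\}$ says that $y_k$ and $y_k-h_k$ are nonnegative and complementary. We take the expressions $y_k-h_k$ as the components of $L^{(2)}$, and the outputs of the formulas as $L^{(1)}$. If inner operations are numbered first, the lower right block of $M$ is unit lower triangular.

Let $S$ be a set of auxiliary indices. Setting $y_k=h_k$ for $k\in S$ and $y_k=0$ otherwise makes each operation select one of its arguments. Hence the $i$-th row of the corresponding Schur complement $J_S\in\mathbb R^{n\times n}$ is the gradient of an affine piece of $l_i$. Thus $J_S\in[A]$. Every principal minor of $M$ equals $1$ or a principal minor of some $J_S$, and so is positive. □

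We turn to a necessary condition. The next lemma replaces a diagonal nonlinearity by one diagonal matrix, simultaneously along a subspace and along one further segment. For each component there are two possibilities: either the subspace explores the range used by the segment, and the component is nearly affine there, or the component hardly varies along the subspace.

**Lemma 2** *Let $T\ne\{0\}$ be a subspace of $\mathbb R^n$ with orthonormal basis $(\tau_i)$, and let $\|x^\pm\|\le1$. Let $s$ map the unit ball of $\mathbb R^n$ into a Euclidean coordinate space, with Lipschitz constant $\Lambda$. Let $\Psi=(\psi_k)$ be a diagonal mapping whose components are increasing and have Lipschitz constant $1$. Let $1/\theta\ge2$ be an integer.*

*Then there are $x_0\in T$, a number $\rho$ with $\exp(-\theta^{-C_0})\le\rho\le1-\|x_0\|$, and a diagonal matrix $0\le D\le I$ such that $\eta(x)=\Psi(s(x))-Ds(x)$ satisfies*

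$$\begin{aligned}
\|\eta(x_0+\rho\tau_i)-\eta(x_0)\|&\le C_0\Lambda\theta\rho\quad\text{for all }i,\\
\|\eta(x_0+\theta\rho x^+)-\eta(x_0+\theta\rho x^-)\|&\le C_0\Lambda\theta^2\rho .
\end{aligned} \tag{8}$$

*The constant $C_0$ depends only on $\dim T$.*

**Proof** In this proof $C$ denotes constants depending only on $\dim T$. Apply lemma 1 with $\delta=\theta^3$ to the restriction of $(s,\Psi\circ s)$ to $T$. We obtain a centre $x_0$, a radius $\rho$, and an affine mapping $(\bar s,\bar z)$ with error at most $2\Lambda\theta^3\rho$. Put

$$\mathcal N=\{x_0+j\theta^2\rho\tau_i:\ j\in\mathbb Z,\ |j|\le\theta^{-2},\ 1\le i\le\dim T\}$$

and

$$\begin{aligned}
E_k&=\max_{x\in\mathcal N}\bigl(|s_k(x)-\bar s_k(x)|+|\psi_k(s_k(x))-\bar z_k(x)|\bigr),\\
\lambda_k&=\max_i|\bar s_k(x_0+\rho\tau_i)-\bar s_k(x_0)|,\\
\omega_k&=\max_\pm|s_k(x_0+\theta\rho x^\pm)-s_k(x_0)| .
\end{aligned}$$

The set $\mathcal N$ has at most $C\theta^{-2}$ points. Bounding each maximum of squares by the sum of squares gives

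$$\|E\|\le C\Lambda\theta^2\rho,\qquad \|\lambda\|\le C\Lambda\rho,\qquad \|\omega\|\le2\Lambda\theta\rho. \tag{9}$$

Let $I_k$ be the interval with centre $\bar s_k(x_0)$ and radius $\lambda_k$. Note that $\psi_k-d\cdot\mathrm{id}$ has Lipschitz constant $1$ for every $d\in[0,1]$. We choose the diagonal entries $d_k$ of $D$ in two ways.

*Case $\omega_k\le\lambda_k$.* Let $d_k$ be the slope of the chord of $\psi_k$ over $I_k$, or $d_k=0$ if $\lambda_k=0$. Suppose $\lambda_k>0$, and take a direction $\tau_i$ in which $\lambda_k$ is attained. The function $\bar s_k$ maps the points of $\mathcal N$ in this direction onto a grid in $I_k$ of mesh $\theta^2\lambda_k$, which includes the endpoints.

Since $|\psi_k(\bar s_k)-\bar z_k|\le E_k$ on $\mathcal N$, the function $\psi_k$ is within $E_k$ of an affine function on this grid. It is therefore within $2E_k$ of its chord there. Consequently $\psi_k-d_k\cdot\mathrm{id}$ varies by at most $4E_k+\theta^2\lambda_k$ on $I_k$. This also holds if $\lambda_k=0$.

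At each point occurring in (8), the value of $s_k$ is within $E_k$ of $I_k$. Hence the $k$-th component of each difference in (8) has absolute value at most $6E_k+\theta^2\lambda_k$.

*Case $\omega_k>\lambda_k$.* Let $d_k$ be the difference quotient of $\psi_k$ between the two numbers $s_k(x_0+\theta\rho x^\pm)$, or $d_k=0$ if they coincide. Then the $k$-th component of the second difference in (8) vanishes. That of the first has absolute value at most

$$|s_k(x_0+\rho\tau_i)-s_k(x_0)|\le\lambda_k+2E_k\le\omega_k+2E_k .$$

Summing squares and using (9) proves (8). □

**Theorem 3** *Let $l:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous and positively homogeneous. Let $T\neq\{0\}$ be a subspace with*

$$l(x+\tau)=l(x)+l(\tau)\qquad(x\in\mathbb R^n,\ \tau\in T). \tag{10}$$

*Let $x^+-x^-\notin T$, and assume that no P-matrix $J$ satisfies*

$$J\tau=l(\tau)\quad(\tau\in T),\qquad J(x^+-x^-)=l(x^+)-l(x^-). \tag{11}$$

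*Then there is a constant $C$ such that (5) holds for all $N$, all $r>0$, and all mappings (2) with a P-matrix.*

**Proof** Replacing $\Phi(z)$ by $\Phi(rz)/r$, we may assume $r=1$. By homogeneity we may also assume $\|x^\pm\|\le1$. Let $\varepsilon$ be the left-hand side of (5), and write $\chi=\chi(M)$, $K=K(M)$. From now on $C$ denotes constants depending only on $l$, $T$ and $x^\pm$. Put

$$z(x)=(x,y(x)),\qquad f(x)=(l(x),0)-Mz(x),\qquad s(x)=z(x)+f(x).$$

Define $\psi_k=(\mathrm{id}+\varphi_k)^{-1}$ for $k\le n$, and $\psi_k=\max\{0,(\mathrm{id}+\varphi_k)^{-1}\}$ for $k>n$. These functions are increasing and have Lipschitz constant $1$.

For $k>n$ we have $s_k=z_k+\varphi_k(z_k)-L_k(z)$, so complementarity gives $z_k=\psi_k(s_k)$. For $k\le n$ we have $s_k=z_k+\varphi_k(z_k)+l_k-\hat l_k$. Therefore

$$\|z(x)-\Psi(s(x))\|\le\varepsilon\qquad(\|x\|\le1). \tag{12}$$

For any two arguments and $k>n$, there is $d_k\in[0,1]$ with $\Delta z_k=d_k\Delta s_k=d_k(\Delta z-M\Delta z)_k$. Taking $d_k=0$ for $k\le n$, we obtain $(I-D+DM)\Delta z=(\Delta x,0)$. Thus $z$ has Lipschitz constant $\chi$, and $f$ and $s$ have Lipschitz constant $CK$.

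Choose $\theta=1/\lceil C_1K^3\rceil$ with a sufficiently large constant $C_1$. Suppose that

$$\varepsilon\le\theta^2\exp(-\theta^{-C_0}). \tag{13}$$

We shall construct a P-matrix satisfying (11). Since $K\ge2$, this contradiction proves the theorem.

Take $x_0$, $\rho$ and $D$ from lemma 2. For $i\ge1$, let $(z^i,f^i)$ be the difference of $(z,f)$ between $x_0+\rho\tau_i$ and $x_0$, divided by $\rho$. Let $(z^0,f^0)$ be the difference between $x_0+\theta\rho x^+$ and $x_0+\theta\rho x^-$, divided by $\theta\rho$. Put

$$x^i=\tau_i,\quad h^i=l(\tau_i)\quad(i\ge1),\qquad x^0=x^+-x^-,\quad h^0=l(x^+)-l(x^-).$$

The first block of $z^i$ is $x^i$. By (10), homogeneity, (8), (12) and (13),

$$Mz^i+f^i=(h^i,0),\qquad \|f^i\|\le CK,\qquad \|(I-D)z^i-Df^i\|\le CK\theta. \tag{14}$$

Consider first an index $k\le n$. If $x^i_k\ne0$ for some $i$, then (14) gives $|x_k^i|\le CKd_k+CK\theta$. For large $C_1$ this implies $d_k\ge1/(CK)$, and we set $\gamma_k=(1-d_k)/d_k$. If $x_k^i=0$ for all $i$, we set $\gamma_k=0$. In this case the identity $f_k=\varphi_k(x_k)+l_k-\hat l_k$ gives $|f^i_k|\le2\varepsilon/(\theta\rho)\le2\theta$. In both cases

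$$\gamma_k\ge0,\qquad |f_k^i-\gamma_kx^i_k|\le CK^2\theta\quad\text{for all }i. \tag{15}$$

Next let $D_2$ be the part of $D$ belonging to the auxiliary variables, and put $D_0=\operatorname{diag}(0,D_2)$. Define

$$Zx=(I-D_0+D_0M)^{-1}(x,0),$$

and let $J_0x$ be the first block of $MZx$. The first block of $Zx$ is $x$. The last $N$ rows of (14) yield

$$\|(I-D_0+D_0M)z^i-(x^i,0)\|\le CK\theta,$$

so that $\|z^i-Zx^i\|\le C\chi K\theta$. With $\Gamma=\operatorname{diag}(\gamma_k)$, it follows from (14) and (15) that

$$\|h^i-(J_0+\Gamma)x^i\|\le CK^2\theta .$$

The $x^i$ are fixed linearly independent vectors. Hence there is a matrix $R$ with $\|R\|\le CK^2\theta$ such that $J=J_0+R+\Gamma$ satisfies $Jx^i=h^i$ for all $i$. Since $l$ is linear on $T$, this is (11).

Finally, let $0\le D_1\le I$ be any diagonal matrix of order $n$, and put $\tilde D=\operatorname{diag}(D_1,D_2)$. Then

$$(I-\tilde D+\tilde DM)Zx=\bigl((I-D_1+D_1J_0)x,\ 0\bigr).$$

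Consequently $\|x\|\le\|Zx\|\le\chi\|(I-D_1+D_1J_0)x\|$. For large $C_1$ we have $\chi\|R\|\le CK^3\theta<1$, so $I-D_1+D_1(J_0+R)$ is nonsingular. By (6), $J_0+R$ is a P-matrix, and therefore so is $J$. □

**Remark 1** To exclude exact representations, no lower bound on $\rho$ is needed. For this conclusion lemma 1 can be replaced by Rademacher's theorem. □

**Remark 2** If $l$ is piecewise linear, the mean value theorem gives a solution of (11) in the convex hull of its Jacobians. Theorem 3 therefore gives no obstruction when this hull consists of P-matrices, for instance when $l$ is strongly monotone. □

To construct a P-function for which (11) fails, we use a triangular change of variables. It reduces the P-property to a condition on a small set of increments.

Call a pair $(\xi,\zeta)\in\mathbb R^d\times\mathbb R^d$ *separated at* $j$ if

$$\zeta_i=0\quad(i<j),\qquad \xi_i=0\quad(i>j).$$

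In this case $\xi^T\zeta=\xi_j\zeta_j$. For $t>0$ put

$$Q_d(t)=\operatorname{diag}(t,t^2,\ldots,t^d)\,U,\qquad U_{ij}=\binom{j-1}{i-1}. \tag{16}$$

The matrix $U$ is unit upper triangular. Its first $k$ rows are the values of a basis of the polynomials of degree less than $k$ at distinct points. Hence any $k$ columns of these rows form a nonsingular matrix.

**Lemma 3** *Let $t\to0$ along a sequence, and let vectors depending on $t$ satisfy*

$$\xi=Q_d(t)x,\qquad h=Q_d(t)^T\zeta,\qquad(\xi,\zeta)\to(\xi^*,\zeta^*).$$

*If all products $x_ih_i$ remain bounded, then $(\xi^*,\zeta^*)$ is separated at some index.*

**Proof** Otherwise there are $j<k$ with $\zeta^*_j\ne0$ and $\xi_k^*\ne0$. Below, $c$ and $C$ denote positive constants independent of $t$.

Let $\sigma$ be the $k$-th largest of the numbers $|x_i|$. Solve the first $k-1$ equations $(Ux)_i=t^{-i}\xi_i$ for the $k-1$ components of $x$ of largest absolute value. This gives $\|x\|\le C(\sigma+t^{1-k})$. The $k$-th equation gives $\|x\|\ge ct^{-k}$. Hence $\sigma\ge ct^{-k}$ for small $t$.

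Choose a set $S$ of $j$ indices with $|x_i|\ge\sigma$. For $i\in S$,

$$h_i=\sum_{\nu\le j}U_{\nu i}\,t^\nu\zeta_\nu+O(t^{j+1}).$$

The coefficient matrix is nonsingular, so $|h_i|\ge ct^j$ for some $i\in S$. Thus $|x_ih_i|\ge ct^{j-k}\to\infty$, a contradiction. □

## 4 The Example

Define $g:\mathbb R^2\to\mathbb R^5$ by

$$g(u)=\bigl(u_1,\ u_2,\ \max\{0,u_1\},\ \max\{0,u_2\},\ \mu(u)\bigr)^T,\qquad \mu(u)=\min\{0,\max\{u_1,u_2\}\}.$$

It is linear on three quadrants and on each half of the negative quadrant. Put

$$c=g(1,1)-g(-1,-1)=(2,2,1,1,1)^T .$$

We use two polygonal paths of matrices, in each of which consecutive vertices differ by a matrix of rank one.

The first path $\mathcal A$ consists of the matrices

$$A(\alpha,\beta,\gamma)=\begin{pmatrix}1&0&0&\beta&\gamma\\0&1&\alpha&0&\gamma\end{pmatrix},$$

where the parameters run through the seven segments

$$\begin{aligned}(0,0,0)&\to(-12,0,0)\to(12,0,0)\to(12,0,4)\to(0,0,4)\\&\to(0,12,4)\to(0,12,0)\to(0,-12,0).\end{aligned}$$

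For four of its vertices we record the linear form $\nu\mapsto\det(Ac,A\nu)$ on $\mathbb R^5$.

| $(\alpha,\beta,\gamma)$ | $(Ac)^T$ | coefficients of the form | weight |
|---|---|---|---|
| $(-12,0,0)$ | $(2,-10)$ | $(10,\,2,\,-24,\,0,\,0)$ | $3$ |
| $(12,0,4)$ | $(6,18)$ | $(-18,\,6,\,72,\,0,\,-48)$ | $1$ |
| $(0,12,4)$ | $(18,6)$ | $(-6,\,18,\,0,\,-72,\,48)$ | $1$ |
| $(0,-12,0)$ | $(-10,2)$ | $(-2,\,-10,\,0,\,24,\,0)$ | $3$ |

The weighted sum of the four forms is zero.

The second path $\mathcal B$ joins $I_5$ to $-I_5$ through matrices $\operatorname{diag}(S,\sigma_1,\sigma_2,\sigma_3)$ with $S\in\mathbb R^{2\times2}$. It has nine segments. On the first three, $S=I$ and the $\sigma_i$ move from $1$ to $0$, one after another. On the next three, $S$ moves along

$$I\to\begin{pmatrix}1&2\\0&1\end{pmatrix}\to\begin{pmatrix}-1&0\\-2&-1\end{pmatrix}\to-I,$$

with $\det S=1$ throughout. On the last three, the $\sigma_i$ move from $0$ to $-1$.

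There is an absolute constant $C$ such that

$$\|u-u'\|\le C\,\|AB(g(u)-g(u'))\|\qquad(A\in\mathcal A,\ B\in\mathcal B). \tag{17}$$

To see this, note that $ABg(u)=Su$ on the middle part of $\mathcal B$. On the other two parts, $ABg=\pm G_{\alpha,\beta,\gamma}$, where $G_{\alpha,\beta,\gamma}=A(\alpha,\beta,\gamma)g$ and

$$\alpha\beta=0,\qquad|\alpha|,|\beta|\le12,\qquad0\le\gamma\le4 .$$

The mapping $G_{0,0,\gamma}$ leaves both positive parts $\max\{0,u_i\}$ unchanged and multiplies $\mu$ by $1+\gamma$. Hence $G_{\alpha,\beta,\gamma}=G_{\alpha,\beta,0}\circ G_{0,0,\gamma}$. The two factors have the inverses $G_{-\alpha,-\beta,0}$ and $G_{0,0,-\gamma/(1+\gamma)}$, whose Lipschitz constants are uniformly bounded. This proves (17).

Fix an integer $m\ge1$ and divide every segment into $m$ equal parts. With $n_1=7m$ and $n_2=9m$, the division points are

$$A_j=A_0+\sum_{i\le j}a_i\tilde a_i^T\quad(0\le j\le n_1),\qquad B_k=I+\sum_{i\le k}b_i\tilde b_i^T\quad(0\le k\le n_2),$$

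where $\|\tilde a_i\|=\|\tilde b_i\|=1$ and $\|a_i\|,\|b_i\|\le24/m$. For $\xi=(v,w)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ put

$$u=-\sum_i v_ia_i-A_0\sum_i w_ib_i,\qquad p=g(u)+\sum_i w_ib_i, \tag{18}$$

and define $H=(H^{(1)},H^{(2)}):\mathbb R^{16m}\to\mathbb R^{16m}$ by

$$H^{(1)}_i(\xi)=v_i-\tilde a_i^Tp,\qquad H^{(2)}_i(\xi)=w_i-\tilde b_i^Tg(u). \tag{19}$$

Since $A_0g(u)=u$, we always have

$$A_0p+\sum_iv_ia_i=0. \tag{20}$$

The linear mapping $\xi\mapsto u$ is onto $\mathbb R^2$; let $T_0$ be its kernel. The mapping $H$ is positively homogeneous, has five linear pieces, and satisfies (10) with $T=T_0$.

**Lemma 4** *Consider an increment of $H$ with $\Delta\xi\ne0$ for which both $(\Delta v,\Delta H^{(1)})$ and $(\Delta w,\Delta H^{(2)})$ are separated.*

*(a) At least one of $\Delta v^T\Delta H^{(1)}$ and $\Delta w^T\Delta H^{(2)}$ is positive.*

*(b) If $m\ge m_0$, where $m_0$ is an absolute constant, then their sum is positive.*

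**Proof** Let the pairs be separated at $j$ and $k$, respectively. Then

$$\Delta v_i=\tilde a_i^T\Delta p\quad(i<j),\qquad \Delta w_i=\tilde b_i^T\Delta g\quad(i<k),$$

while $\Delta v_i=0$ for $i>j$ and $\Delta w_i=0$ for $i>k$. The two numbers in question are

$$\Delta v_j(\Delta v_j-\tilde a_j^T\Delta p),\qquad \Delta w_k(\Delta w_k-\tilde b_k^T\Delta g). \tag{21}$$

(a) Suppose that both are nonpositive. Then $\Delta v_j=\theta_1\tilde a_j^T\Delta p$ and $\Delta w_k=\theta_2\tilde b_k^T\Delta g$ with $\theta_1,\theta_2\in[0,1]$. By (18) and (20), there are $A\in\mathcal A$ and $B\in\mathcal B$ with $\Delta p=B\Delta g$ and $A\Delta p=0$. Now (17) gives $\Delta u=0$. Hence $\Delta g=\Delta p=0$, and so $\Delta\xi=0$, a contradiction.

(b) By (18) and (20),

$$\Delta p=B_{k-1}\Delta g+b_k\Delta w_k,\qquad A_{j-1}\Delta p+a_j\Delta v_j=0 .$$

Put $\sigma=((\Delta v_j)^2+(\Delta w_k)^2)^{1/2}$, which is positive by (a). These equations give $\|A_{j-1}B_{k-1}\Delta g\|\le C\sigma/m$. By (17), the norms of $\Delta u$, $\Delta g$ and $\Delta p$ are then at most $C\sigma/m$, with absolute constants. The sum of the numbers (21) is therefore at least $(1-C/m)\sigma^2$. □

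Choose $\xi^\pm$ with $u(\xi^\pm)=\pm(1,1)^T$. For a matrix $J$ of order $16m$, let $\delta(j,k)$ denote its principal minor belonging to the variables $v_1,\ldots,v_j,w_1,\ldots,w_k$.

**Lemma 5** *If $J\tau=H(\tau)$ on $T_0$ and $J(\xi^+-\xi^-)=H(\xi^+)-H(\xi^-)$, then*

$$\sum_{k\in\{0,n_2\}}\bigl(3\delta(m,k)+\delta(3m,k)+\delta(5m,k)+3\delta(7m,k)\bigr)=0. \tag{22}$$

**Proof** Let $\bar gu=(u_1,u_2,u_1/2,u_1/2,u_1/2)^T$. Then $A_0\bar g=I$ and $\bar g(2,2)^T=c$. Replacing $g$ by $\bar g$ in (18) and (19) gives a linear mapping which agrees with $J$ on the hyperplane

$$T_0+\mathbb R(\xi^+-\xi^-)=\{\xi:\ u_1=u_2\}.$$

Hence there are numbers $\nu_i$ and $\nu_i'$ such that the components of $J\xi$ are

$$v_i-\tilde a_i^Tp-\nu_i(u_2-u_1),\qquad w_i-\tilde b_i^T\bar gu-\nu_i'(u_2-u_1), \tag{23}$$

where now $p=\bar gu+\sum_iw_ib_i$.

Keep only the variables and the forms (23) which belong to $\delta(j,k)$. Regard $u$ as an independent variable, and add the two forms

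$$u+\sum_{i\le j}v_ia_i+A_0\sum_{i\le k}w_ib_i\ =\ A_0p+\sum_{i\le j}v_ia_i. \tag{24}$$

We compute the determinant of this square system in two ways. The coefficient of $u$ in (24) is $I$, and eliminating $u$ gives $\delta(j,k)$. The coefficient matrix of $(v,w)$ in (23) is unit triangular, and eliminating $(v,w)$ turns (24) into the mapping

$$u\mapsto A_jB_k\bar gu+(u_2-u_1)(A_j\hat b_k+\hat a_j),\qquad \hat a_j=\sum_{i\le j}\nu_ia_i,\quad \hat b_k=\sum_{i\le k}\nu_i'b_i .$$

Evaluate this mapping on the basis $(2,2)^T$, $(0,1)^T$, whose determinant is $2$. With $c_k=B_k\bar g(0,1)^T+\hat b_k$ we obtain

$$2\delta(j,k)=\det(A_jB_kc,\ A_jc_k+\hat a_j).$$

Since $B_0=I$ and $B_{n_2}=-I$, the vector $\hat a_j$ cancels in the sum

$$2\delta(j,0)+2\delta(j,n_2)=\det\bigl(A_jc,\ A_j(c_0-c_{n_2})\bigr).$$

The vector $c_0-c_{n_2}$ does not depend on $j$. The matrices $A_m$, $A_{3m}$, $A_{5m}$, $A_{7m}$ are those of the table, and (22) follows. □

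**Proof of theorem 1** With the matrices (16), put

$$Q=\operatorname{diag}\bigl(Q_{n_1}(t),Q_{n_2}(t)\bigr),\qquad l(x)=Q^TH(Qx).$$

The increments of $l$ and $H$ are related by $\Delta\xi=Q\Delta x$ and $\Delta l=Q^T\Delta H$. The sums of the products $\Delta x_i\Delta l_i$ over the two blocks are therefore $\Delta v^T\Delta H^{(1)}$ and $\Delta w^T\Delta H^{(2)}$.

We first show that $l$ is a uniform P-function for all small $t$. Suppose that, along a sequence $t\to0$, there are nonzero increments with $\Delta x_i\Delta l_i\le0$ for all $i$. Normalize them by $\|\Delta\xi\|=1$. The products have one sign and their sum $\Delta\xi^T\Delta H$ is bounded, so each of them is bounded. A subsequence of $(\Delta\xi,\Delta H)$ converges to an increment of $H$, because the increments form a closed cone. By lemma 3, both blocks of the limit are separated. Both block sums are nonpositive, contrary to lemma 4(a).

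Thus, for small $t$, every nonzero increment satisfies $\max_i\Delta x_i\Delta l_i>0$. The increments with $\|\Delta x\|=1$ form a compact set, so $l$ is a uniform P-function.

Next let $m=m_0$ and $\kappa>0$. Suppose that (7) fails along a sequence $t\to0$, and normalize as before. Then $\Delta\xi^T\Delta H<0$, and the positive products have sum at most $|\Delta\xi^T\Delta H|/(4\kappa)$. Again all products are bounded. By lemma 3, a limit increment is separated in both blocks and satisfies $\Delta\xi^T\Delta H\le0$, contrary to lemma 4(b). Hence, in dimension $16m_0$, the handicap of $l$ is at most $\kappa$ for small $t$.

It remains to check the hypothesis of theorem 3. Take $T=Q^{-1}T_0$ and $x^\pm=Q^{-1}\xi^\pm$, and suppose that a P-matrix $\tilde J$ satisfies (11). Then $J=Q^{-T}\tilde JQ^{-1}$ satisfies the assumptions of lemma 5. Both blocks of $Q$ are upper triangular. Hence, if the index set $S$ consists of an initial segment of each block,

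$$\tilde J_{SS}=Q_{SS}^TJ_{SS}Q_{SS}.$$

All minors $\delta(j,k)$ of $J$ are therefore positive, which contradicts (22). Theorem 3 now gives (5).

The choice $m=1$ proves the first assertion for $n=16$. For $n>16$ use the mapping $(x,x')\mapsto(l(x),x')$, the subspace $T\times\{0\}$, and the points $(x^\pm,0)$. If a P-matrix satisfied (11) for these data, its leading block of order $16$ would satisfy (11) for $l$. Theorem 3 therefore applies again. □

**Remark 3** The conditions (11) define a linear mapping on a hyperplane, and every point of its graph is an increment of $l$. This mapping therefore has the sign property of a P-matrix on the whole hyperplane, although it is not the restriction of any P-matrix. □
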